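# Learning leading invariant subspaces of non-normal stochastic dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary Markov processes and look for a score that recovers the leading invariant subspace of the transfer operator from pairs of consecutive states. The main theorem of Kostic et al. (2024) shows that the DPNets scores are maximized by leading singular functions, which for non-normal dynamics generally span a different space. We remove this mismatch by learning the inner product together with the representation. Minimizing over a finite-rank correction of the $L^2$ inner product turns the optimal value $\sum_{i\le r}\sigma_i^2$ into $\sum_{i\le r}|\lambda_i|^2$. An associated min–max objective attains its minimum exactly at the leading invariant subspace and bounds the distance to it globally. The operator need not be normal, diagonalizable or compact. We give an explicit rank for the correction and prove that it is optimal in the worst case. We also prove that exact recovery cannot be guaranteed by maximizing any score built from one-step covariances of finitely many features.

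## 1 Introduction

A stochastic dynamical system acts linearly on observables through its transfer operator. The eigenvalues of largest modulus determine the slow relaxation times and frequencies of the system. The corresponding invariant subspace is a representation of the state in which these modes evolve by a closed linear recursion. Since the operator is rarely known, this subspace has to be learned from data.

For reversible processes, eigenfunctions obey a variational principle and can be learned by training a network on a score. Driven and non-equilibrium systems usually have non-normal transfer operators. The standard scores then target singular functions, whose span need not be invariant and can even be orthogonal to the leading eigenfunctions.

In this paper we use the fact that singular functions depend on the inner product, while eigenfunctions do not. We let a second feature map modify the inner product, and determine how many outputs it needs to make the two leading subspaces coincide.

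**Previous work.** The variational principle for singular functions of transfer operators is due to Wu and Noé (2020) and underlies VAMPnets (Mardt et al., 2018). Our starting point is Theorem 1 of Kostic et al. (2024), which treats the penalized and relaxed DPNets scores. Later objectives improve the training procedure but retain the singular subspace as their target (Jeong et al., 2025; Turri et al., 2025). Kozdoba and Mannor (2026) score all measurable functions of the features, rather than their span.

Other work measures how far a subspace is from being invariant (Colbrook et al., 2024; Conradie et al., 2026). Closest to our goal, Xu et al. (2026) show that the invariance defect controls the distance to a spectral subspace in a neighborhood of that subspace. As they note, this cannot hold globally, because every invariant subspace has zero defect.

Changing the norm to bring singular values down to eigenvalue moduli is a classical idea. See Mirsky (1958) for the Frobenius norm, Rota (1960) for the spectral radius, and Kawan et al. (2021) for adapted metrics in nonlinear dynamics. Loring and Shulman (2012) extend Rota's formula to similarities that are compact perturbations of the identity. These results do not bound the rank of the perturbation, which in a learning problem is the number of network outputs.

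**Contributions.** **1)** We extend the DPNets theorem from singular values and singular subspaces to eigenvalues and the leading invariant subspace, with a global error bound (Thm. 1). The main tool is a version of Rota's theorem with an explicit rank bound (Lem. 1). **2)** We show that our number of auxiliary features cannot be lowered by one (Thm. 2). **3)** We show that no plain maximization of one-step covariances has the same exact recovery property (Thm. 3).

**Notation.** For a bounded operator $A$ between Hilbert spaces, let $\sigma_n(A)=\inf\{\|A-R\|:\operatorname{rank}R<n\}$. These are the usual singular values if $A$ is compact. Their limit $\sigma_\infty(A)$ is the essential norm. We write $\dagger$ for the pseudo-inverse, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $P_H$ for the orthogonal projector onto $H$. Spaces are real, spectra refer to complexifications, and empty products equal one.

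## 2 Representation learning for non-normal dynamics

In this section we define the target subspace and the inner products used to learn it.

**Background.** Let $(X,X')$ be consecutive states of a stationary Markov process with invariant law $\pi$. The transfer operator is
$$(Tf)(x)=\mathbb E[f(X')\mid X=x].$$
It acts on $\mathcal F$, which denotes either $L^2_\pi$ or its mean-zero subspace. We fix $r\ge1$ and assume that $\mathcal F$ is separable with $\dim\mathcal F>r$. We abbreviate $\sigma_j=\sigma_j(T)$.

The spectrum of $T$ in $\{|z|>\sigma_\infty\}$ consists of isolated eigenvalues of finite algebraic multiplicity. We list them with multiplicity as $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and use two conditions.

- **(A)** There are at least $r$ such eigenvalues, so that $|\lambda_r|>\sigma_\infty$.
- **(B)** Exactly $r$ eigenvalues have modulus at least $|\lambda_r|$.

For compact $T$, these say that $\lambda_r\neq0$ and $|\lambda_r|>|\lambda_{r+1}|$. Under (A) and (B), the *leading invariant subspace* $H_\star\subset\mathcal F$ is the real $r$-dimensional spectral subspace of $\lambda_1,\dots,\lambda_r$. Jordan blocks are allowed.

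**Approach.** Given auxiliary features $\phi=(\phi_1,\dots,\phi_m)\in\mathcal F^m$, define
$$\langle f,g\rangle_\phi=\langle f,g\rangle+\sum_{j=1}^m\langle f,\phi_j\rangle\langle\phi_j,g\rangle .\tag{1}$$
This is an inner product for every $\phi$, and
$$\|f\|^2\le\|f\|_\phi^2\le\kappa_\phi\|f\|^2,\qquad \kappa_\phi:=1+\|\mathbb E\,\phi(X)\phi(X)^\top\|.\tag{2}$$
Let $\sigma_j(T;\phi)$ be the singular values of $T$ in this inner product. Under (A), the number of auxiliary features that we need is
$$N:=\max\big\{n\ge r:\ \sigma_1\cdots\sigma_n\ge|\lambda_1\cdots\lambda_r|\,|\lambda_r|^{\,n-r}\big\}.\tag{3}$$
The set contains $r$ by Weyl's inequality, and it is finite by (A). The definition resembles that of the Lyapunov dimension (Kaplan and Yorke, 1979).

Since $|\lambda_r|^N\le\sigma_1\cdots\sigma_N$, we have
$$N\le \|T\|_{\rm HS}^2/|\lambda_r|^2,\qquad\text{and}\qquad N\le2\,\#\{j:\sigma_j>|\lambda_r|^2\}\quad\text{if }|\lambda_r|<1 .$$
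The first bound is the AM–GM inequality. For the second, call the count $k$. If $N>k$, then $\sigma_1\le1$ gives $|\lambda_r|^N\le|\lambda_r|^{2(N-k)}$, so $N\le 2k$. Neither bound involves the spectral gap or the conditioning of the eigenfunctions.

## 3 Score functionals with a learned metric

In this section we state our main results. Proofs are in the appendix.

For feature maps $\psi,\psi'\in\mathcal F^r$, let $H_\psi=\operatorname{span}(\psi_i)$ and
$$C=(\langle\psi_i,\psi_j\rangle_\phi)_{ij},\qquad C'=(\langle\psi'_i,\psi'_j\rangle_\phi)_{ij},\qquad C_\times=(\langle\psi_i,T\psi'_j\rangle_\phi)_{ij}.$$
These matrices involve only one-step covariances. Indeed,
$$\begin{aligned}C&=\mathbb E[\psi(X)\psi(X)^\top]+\mathbb E[\psi(X)\phi(X)^\top]\,\mathbb E[\phi(X)\psi(X)^\top],\\ C_\times&=\mathbb E[\psi(X)\psi'(X')^\top]+\mathbb E[\psi(X)\phi(X)^\top]\,\mathbb E[\phi(X)\psi'(X')^\top],\end{aligned}\tag{4}$$
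and $C'$ is analogous to $C$. We insert them into the two scores of Kostic et al. (2024):
$$\begin{aligned}\mathcal P^\gamma_\phi(\psi,\psi')&=\|C^{\dagger/2}C_\times C'^{\,\dagger/2}\|_{\rm HS}^2-\gamma\big(\mathcal R(C)+\mathcal R(C')\big),\\ \mathcal S^\gamma_\phi(\psi,\psi')&=\frac{\|C_\times\|_{\rm HS}^2}{\|C\|\,\|C'\|}-\gamma\big(\mathcal R(C)+\mathcal R(C')\big).\end{aligned}$$
Here $\mathcal R(C)=\operatorname{tr}(C^2-C-\ln C)$, with $\mathcal R=+\infty$ on singular matrices, and we set $0/0=0\cdot\infty=0$. Since $-\ln c\ge1-c$, we have $\mathcal R(C)\ge\|C-I\|_{\rm HS}^2$.

The original scores correspond to $\phi=0$. For compact $T$, Kostic et al. prove that both have maximum $\sum_{i\le r}\sigma_i^2$. They identify all maximizers when $T$ is Hilbert–Schmidt, $\sigma_r>\sigma_{r+1}$ and $\gamma>0$.

We first record that for a fixed inner product, neither compactness nor the Hilbert–Schmidt property is needed. The argument is a standard one of Ky Fan type; compare the curvature lemma of Vu and Lei (2013).

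**Proposition 1.** *Let $T:\mathcal F'\to\mathcal F$ be a bounded operator between Hilbert spaces of dimension at least $r$. Form the scores with their inner products, and let $\gamma\ge0$. Then*
$$\mathcal S^\gamma\le\mathcal P^\gamma\le\sum_{i\le r}\sigma_i^2=\sup_{\psi,\psi'}\mathcal S^\gamma ,$$
*with equality at leading singular functions whenever they exist. If $\sigma_r>\sigma_{r+1}$, leading left and right singular functions $u_i,v_i$ exist, and*
$$\begin{aligned}\sum_{i\le r}\sigma_i^2-\mathcal P^\gamma\ \ge\ &(\sigma_r^2-\sigma_{r+1}^2)\max\Big\{\sum_{i\le r}\operatorname{dist}(u_i,H_\psi)^2,\ \sum_{i\le r}\operatorname{dist}(v_i,H_{\psi'})^2\Big\}\\&+\gamma\big(\|C-I\|_{\rm HS}^2+\|C'-I\|_{\rm HS}^2\big).\end{aligned}$$

This contains their theorem, including its non-stationary form. We now fix $\gamma>0$ and let the inner product vary. By Prop. 1,
$$\mathcal V(\phi):=\sup_{\psi,\psi'}\mathcal S_\phi^\gamma(\psi,\psi')=\sup_{\psi,\psi'}\mathcal P_\phi^\gamma(\psi,\psi')=\sum_{i\le r}\sigma_i(T;\phi)^2 .\tag{5}$$
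We define the *score gap*
$$\mathcal G(\phi,\psi):=\mathcal V(\phi)-\mathcal S^\gamma_\phi(\psi,\psi)\ \ge 0.$$
It compares one feature map, used at both times, with the best pair of feature maps.

**Theorem 1.** *Let $\gamma>0$, assume (A), and let $N$ be given by (3).*

*(i) For every $m\ge N$,*
$$\inf_{\phi\in\mathcal F^m}\ \sup_{\psi,\psi'}\ \mathcal S^\gamma_\phi(\psi,\psi')=\inf_{\phi\in\mathcal F^m}\ \sup_{\psi,\psi'}\ \mathcal P^\gamma_\phi(\psi,\psi')=|\lambda_1|^2+\dots+|\lambda_r|^2 .$$

*(ii) If (B) holds and $m\ge N$, then $\mathcal G$ attains the minimum value $0$ on $\mathcal F^m\times\mathcal F^r$. Every minimizer satisfies $H_\psi=H_\star$ and $C=I$.*

*(iii) Assume (B). Let the circle $|z|=\rho$ separate $\lambda_1,\dots,\lambda_r$ from the rest of the spectrum, and put $\beta=\max_{|z|=\rho}\|(z-T)^{-1}\|$. For every $m\geq 0$, $\phi\in\mathcal F^m$ and $\psi\in\mathcal F^r$,*
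$$\|P_{H_\psi}-P_{H_\star}\|\le2\rho\beta^2\sqrt{\kappa_\phi\,\mathcal G(\phi,\psi)},\qquad \|C-I\|_{\rm HS}^2\le\frac{\mathcal G(\phi,\psi)}{2\gamma}.$$
*The projectors and operator norms here are those of $L^2_\pi$.*

Part (iii) does not require $H_\psi$ to be close to $H_\star$ beforehand. In particular, $\mathcal G$ is positive on every other invariant subspace. For normal $T$, the choice $\phi=0$ is already optimal, and we return to the original scores.

Condition (A) is nearly necessary. If $\mathcal G$ has a zero for some $m$, then $T$ has $r$ eigenvalues of modulus at least $\sigma_\infty$ (Remark 1). If only the essential *spectral radius* lies below the $r$ leading eigenvalue moduli, then (A) holds for $T^\ell$ at all large lags $\ell$, because $\sigma_\infty(T^\ell)^{1/\ell}$ converges to that radius.

**Optimality.** In the next two results, $\mathcal F$ is the mean-zero subspace. The first shows that the threshold $N$ is exact in the worst case.

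**Theorem 2.** *For all $1\le r\le n$ there is a Markov chain satisfying (A) and (B) with $N=n$ such that, for every $m<N$ and $\phi\in\mathcal F^m$,*
$$\mathcal V(\phi)\ge\sum_{i\le r}|\lambda_i|^2+(2^{1/n}-1)|\lambda_r|^2,$$
*and $\mathcal G(\phi,\cdot)$ has no zero. At most $r+1$ singular values of this chain exceed $|\lambda_r|$.*

The second shows that additional features cannot replace the min–max structure. This remains true arbitrarily close to a reversible chain whose operator on $\mathcal F$ has rank one.

**Theorem 3.** *Let $p\ge1$ and $\epsilon>0$. There is a Markov chain on $[0,1]$ with uniform invariant law and the following properties.*

*(i) Its transition density is positive, continuous, and uniformly within $\epsilon$ of $1+\frac12\cos(\pi x)\cos(\pi x')$. Conditions (A) and (B) hold with $r=N=1$.*

*(ii) For every square-integrable $f:[0,1]\to\mathbb R^p$, there is a square-integrable $\tilde f$ with the same moments*
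$$\mathbb E f(X),\qquad\mathbb E f(X)f(X)^\top,\qquad\mathbb E f(X)f(X')^\top,\tag{6}$$
*such that $\operatorname{span}(1,\tilde f_1,\dots,\tilde f_p)\cap H_\star=\{0\}$.*

Thus any score that depends only on (6) and has a maximizer also has a maximizer whose span misses the leading eigenfunction. This applies even to a score tailored to the chain. On the same chain, Thm. 1 gives exact recovery with one auxiliary feature. Theorem 3 does not exclude approximations that improve with $p$, or scores that use higher moments or further lags.

## 4 Methods

**Learning the representation.** Theorem 1 leads to the problem
$$\min_{\phi,\psi}\ \sup_{\chi,\chi'}\ \big[\mathcal S^\gamma_\phi(\chi,\chi')-\mathcal S^\gamma_\phi(\psi,\psi)\big],\tag{7}$$
where $\chi,\chi'$ are critic networks with $r$ outputs each. In practice, the expectations in (4) are replaced by sample means.

Suppose that the empirical scores are uniformly within $\Delta$ of the true scores on the chosen network classes. Suppose also that, for each $\phi$, the critics can reach $\mathcal V(\phi)$ up to an error $\alpha$. The empirical gap then lies between $\mathcal G-\alpha-2\Delta$ and $\mathcal G+2\Delta$. Hence an empirical minimizer satisfies
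$$\mathcal G(\hat\phi,\hat\psi)\le\inf\mathcal G+\alpha+4\Delta,$$
where the infimum is over the network classes. Theorem 1(iii) converts this into a bound on the subspace error.

**Operator regression.** With $\psi'=\psi$, the matrix $A=C^{-1/2}C_\times C^{-1/2}$ represents the compression of $T$ to $H_\psi$ in the learned inner product. At a zero of $\mathcal G$, it is similar to $T|_{H_\star}$. Forecasts of observables in $H_\psi$ are then exact at every horizon. If an $L^2_\pi$-orthonormal representation is wanted, one whitens $\psi$ after training.

**Downstream tasks.** The constant $\beta$ depends on the unknown operator. The following bound replaces it by quantities given by the scores, using the Riccati argument of Stewart (1973). Note that $\sigma_{r+1}(T;\phi)^2$ is the difference between the values (5) for $r+1$ and for $r$ features.

**Proposition 2.** *Let $\varepsilon\ge\mathcal G(\phi,\psi)$ be finite, let $s\ge\sigma_{r+1}(T;\phi)$, and put $g=\sigma_r(A)-s$. If $g>4\sqrt\varepsilon$, then (A) and (B) hold, and*
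$$\|P_{H_\psi}-P_{H_\star}\|\le3\sqrt{\kappa_\phi\,\varepsilon}/g .$$
*Moreover, $\lambda_1,\dots,\lambda_r$ are the eigenvalues of a matrix $A'$ with $\|A'-A\|\le3\varepsilon/g$.*

The last bound is linear in the score gap and does not involve $\kappa_\phi$. The minimizer constructed for Thm. 1(ii) meets the hypothesis with $\varepsilon=0$.

## 5 Examples

The functions $e_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$, form an orthonormal basis of the mean-zero subspace of $L^2[0,1]$. If $\sum_{i,j}|t_{ij}|<1/2$, then
$$p(x,x')=1+\sum_{i,j}t_{ij}\,e_i(x)e_j(x')\tag{8}$$
is a positive continuous transition density with uniform invariant law. Its transfer operator has matrix $(t_{ij})$ in this basis. The chains in Thms. 2 and 3 have this form.

For a simple case, take $Te_1=e_1/8$, $Te_3=e_2/4$, and $Te_j=0$ otherwise. With $r=1$, the space $H_\star$ is spanned by $e_1$. The original scores select $\psi=\pm e_2$, which is orthogonal to $H_\star$ and gives the eigenvalue $0$ instead of $1/8$. Its invariance defect is zero, so a residual test accepts it.

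Now take $\phi=te_3$. The nonzero singular values become $1/8$ and $1/(4\sqrt{1+t^2})$. For $t\ge\sqrt3$ we obtain $\mathcal V(\phi)=\lambda_1^2$ and $\mathcal G(\phi,e_1)=0$.

## 6 Conclusions

Learning a rank-$N$ correction of the inner product extends the DPNets variational principle to the eigenvalues and leading invariant subspace of non-normal dynamics. The rank is optimal in the worst case, and no maximization of one-step covariances can guarantee the same exact recovery.

Our results concern population objectives and their global optima. We do not prove convergence of gradient methods for (7), and we report no numerical experiments. The factor $\kappa_\phi$ can be large for strongly non-normal systems, and its effect on sample complexity remains to be determined.

# Appendix

- App. A lists the standard facts that we use and proves Prop. 1.
- App. B constructs the adapted inner product.
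- App. C proves Thm. 1 and Prop. 2.
- App. D proves Thms. 2 and 3.

## A Background

The following facts are standard (Gohberg and Krein, 1969, Chs. I–II; Horn and Johnson, 1991, Sec. 3.3; Kato, 1976).

**(F1)** For bounded operators, $\sigma_j(A)=\sigma_j(A^*)$, $\sigma_j(UAV)\le\|U\|\sigma_j(A)\|V\|$, and $|\sigma_j(A)-\sigma_j(A')|\le\|A-A'\|$. If both spaces have dimension at least $k$ and $\delta>0$, there are isometries $U,V$ defined on $\mathbb R^k$ with $\sigma_j(U^*AV)\ge\sigma_j(A)-\delta$ for all $j\le k$. If $\sigma_r(A)>\sigma_{r+1}(A)$, then $r$ leading singular pairs $(u_i,v_i)$ exist, and
$$AA^*\preceq\sigma_{r+1}(A)^2I+\sum_{i\le r}\big(\sigma_i(A)^2-\sigma_{r+1}(A)^2\big)\,u_i\otimes u_i .$$

**(F2)** For square matrices, Horn's inequality gives $\prod_{j\le k}\sigma_j(AB)\le\prod_{j\le k}\sigma_j(A)\sigma_j(B)$. Weyl's inequalities give
$$\prod_{j\le k}|\lambda_j|\le\prod_{j\le k}\sigma_j,\qquad\sum_{j\le k}|\lambda_j|^2\le\sum_{j\le k}\sigma_j^2 .$$
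By restriction to a finite-dimensional spectral subspace, Weyl's inequalities hold for the listed eigenvalues of $T$ in every equivalent inner product.

**(F3)** If $A$ has no spectrum on $|z|=\rho$, the Riesz projector for its spectrum outside this circle is
$$I-\frac1{2\pi i}\oint_{|z|=\rho}(z-A)^{-1}dz.$$
Its rank is constant along norm-continuous paths of operators with no spectrum on the circle.

**(F4)** For subspaces of equal finite dimension, $\|P_H-P_{H'}\|=\|(I-P_{H'})P_H\|\le1$.

*Proof of Proposition 1.* Define $\Psi z=\sum_iz_i\psi_i$, so that $C=\Psi^*\Psi$. The operator $U=\Psi C^{\dagger/2}$ is a partial isometry with $\Psi=UC^{1/2}$ and $UU^*=P:=P_{H_\psi}$. Define $U'$ and $P'$ in the same way. Then
$$C^{\dagger/2}C_\times C'^{\,\dagger/2}=U^*TU',\qquad C_\times=C^{1/2}(U^*TU')C'^{\,1/2}.$$
Since $PT$ has rank at most $r$, it follows that
$$\mathcal S^0\le\mathcal P^0=\|PTP'\|_{\rm HS}^2\le\|PT\|_{\rm HS}^2\le\sum_{i\le r}\sigma_i^2 .\tag{9}$$
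For orthonormal features the penalty vanishes and the two scores agree. So (F1) gives the supremum, and leading singular functions attain it.

If $\sigma_r>\sigma_{r+1}$, then (F1) also gives
$$\|PT\|_{\rm HS}^2\le r\sigma_{r+1}^2+\sum_{i\le r}(\sigma_i^2-\sigma_{r+1}^2)\|Pu_i\|^2=\sum_{i\le r}\sigma_i^2-\sum_{i\le r}(\sigma_i^2-\sigma_{r+1}^2)\|(I-P)u_i\|^2 .$$
The same argument applies to $P'T^*$. Together with $\mathcal R(C)\ge\|C-I\|^2_{\rm HS}$, this proves the last claim. ∎

## B Adapted inner products of low rank

If $B$ has spectral radius below one, Rota's inner product, given by $\sum_{j\ge0}B^{*j}B^j$, makes it a contraction. However, this operator differs from the identity by an operator of the same rank as $B$. We use a nonlinear fixed point instead, whose rank can be bounded by comparing determinants.

**Lemma 1.** *Let $B$ be a bounded operator on a separable Hilbert space, with spectral radius below $1$ and $\sigma_\infty(B)<1$. Put*
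$$k(B)=\max\{k\ge0:\sigma_1(B)\cdots\sigma_k(B)\ge1\}.$$
*There is a bounded $K\succeq0$ of rank at most $k(B)$ such that $B^*(I+K)B\preceq I+K$.*

*Proof. Step 1: finite dimension.* Let $L=\sum_{j\ge0}B^{*j}B^j$, so that $L=I+B^*LB$. Let $h(x)=\max(1,x)$, applied to symmetric matrices by functional calculus. For $x\ge0$ we have $1\le h(x)\le1+x$. Hence every symmetric $M$ with $I\preceq M\preceq L$ satisfies
$$I\preceq h(B^*MB)\preceq I+B^*MB\preceq L .$$
These matrices $M$ form a nonempty compact convex set, and the map $M\mapsto h(B^*MB)$ is continuous. Brouwer's theorem gives an $M$ in this set with
$$M=h(B^*MB)\succeq B^*MB .$$

Let $k=\operatorname{rank}(M-I)$. By the fixed-point equation, the eigenvalues of $M$ above $1$ are exactly the $k$ largest eigenvalues of $B^*MB$. All other eigenvalues of $M$ equal $1$. Horn's inequality therefore gives
$$\det M=\prod_{j\le k}\sigma_j(M^{1/2}B)^2\le\prod_{j\le k}\sigma_j(M)\prod_{j\le k}\sigma_j(B)^2=\det M\,\prod_{j\le k}\sigma_j(B)^2 .$$
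Thus $k\le k(B)$. We take $K=M-I$ and note that $\|K\|\le\sum_j\|B^j\|^2$.

*Step 2: infinite dimension.* Write $B=D+R$ with $\|D\|<1$ and $R$ of finite rank. Let $P_n$ be finite-rank orthogonal projectors increasing strongly to $I$. Put $B_n=P_nBP_n$ and $D_n=P_nDP_n$. For fixed $\ell$,
$$B_n^\ell-D_n^\ell=\sum_{j=0}^{\ell-1}B_n^jP_nRP_nD_n^{\ell-1-j}\longrightarrow B^\ell-D^\ell$$
in norm, because $R$ has finite rank and the other factors and their adjoints converge strongly. Consequently,
$$\limsup_n\|B_n^\ell\|\le\|B^\ell\|+2\|D\|^\ell .$$
Fix $\ell$ for which the right side is below $1/2$. Since $\|B_n\|\le\|B\|$, the sums $\sum_j\|B_n^j\|^2$ are uniformly bounded for large $n$.

Apply Step 1 on the range of $P_n$, and extend the resulting $K_n$ by zero. These operators are uniformly bounded and positive semidefinite. They have rank at most $k(B_n)\le k(B)$ and satisfy
$$\langle B_nx,(I+K_n)B_nx\rangle\le\langle P_nx,(I+K_n)P_nx\rangle .$$
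A subsequence converges in the weak operator topology to some $K\succeq0$. The determinants $\det(\langle x_i,K_nx_j\rangle)$ of order $k(B)+1$ all vanish, so the same holds for $K$. Hence $\operatorname{rank}K\le k(B)$. Finally, $B_nx\to Bx$ and $P_nx\to x$ in norm, so the displayed inequality passes to the limit. ∎

We next make two complementary spectral subspaces orthogonal, at the cost of one feature per leading eigenvalue.

**Lemma 2.** *Let $\rho>\sigma_\infty$, and suppose that $T$ has no spectrum on $|z|=\rho$. Let $E_+$ and $E_-$ be the spectral subspaces for the outside and the inside of this circle. Put $q=\dim E_+$ and*
$$n(\rho)=\max\{n\ge q:\sigma_1\cdots\sigma_n\ge|\lambda_1\cdots\lambda_q|\rho^{n-q}\}.$$
*For every $\delta>0$ there is $\phi\in\mathcal F^{n(\rho)}$ such that, in the inner product (1),*
$$E_+\perp E_-,\qquad\|T|_{E_-}\|\le\rho+\delta,\qquad\big|\sigma_i(T|_{E_+})-|\lambda_i|\big|\le\delta\quad(i\le q).$$

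*Proof.* Apply Lem. 1 to $B=T|_{E_-}/\rho$. This gives $K\succeq0$ on $E_-$ of rank at most $k:=k(B)$.

We first show that $k+q\le n(\rho)$. Let $U,V:\mathbb R^k\to E_-$ be isometries, and let $W$ be an isometry of $\mathbb R^q$ onto $E_-^\perp$. Since $E_-$ is invariant,
$$[U\ W]^*\,T\,[V\ W]=\begin{pmatrix}U^*TV&U^*TW\\0&W^*TW\end{pmatrix}.$$
The block $W^*TW$ represents the operator induced on $\mathcal F/E_-$, so its eigenvalues are $\lambda_1,\dots,\lambda_q$. Hence
$$|\det(U^*TV)|\,|\lambda_1\cdots\lambda_q|\le\sigma_1\cdots\sigma_{k+q}.$$
By (F1), the supremum of $|\det(U^*TV)|$ is $\rho^k\prod_{j\le k}\sigma_j(B)\ge\rho^k$. Thus $k+q\le n(\rho)$.

Now put $T|_{E_+}$ in real Jordan form, and rescale the basis to make its nilpotent part small. This gives a positive definite $\Gamma$ on $E_+$ such that the singular values of $T|_{E_+}$ for $\langle\cdot,\Gamma\cdot\rangle$ are within $\delta$ of the $|\lambda_i|$. Let $J=t\Gamma-I$, which is positive definite for large $t$, and let $P=P_{E_+}$. For $f=x+y$ with $x\in E_+$ and $y\in E_-$, define
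$$Q(f)=\langle y,Ky\rangle+\|J^{1/2}x-J^{-1/2}Py\|^2 .$$
This is a bounded nonnegative quadratic form of rank at most $k+q$. Therefore $Q(f)=\sum_j\langle f,\phi_j\rangle^2$ for some $\phi\in\mathcal F^{n(\rho)}$.

The cross term $-2\langle x,Py\rangle$ in $Q(f)$ cancels the cross term $2\langle x,y\rangle$ in $\|f\|^2$. Thus
$$\|f\|_\phi^2=t\langle x,\Gamma x\rangle+\langle y,(I+K)y\rangle+\|J^{-1/2}Py\|^2 .$$
This proves the orthogonality and the claim on $E_+$. For $y\in E_-$,
$$\|Ty\|_\phi^2\le(1+\|J^{-1}\|)\langle Ty,(I+K)Ty\rangle\le(1+\|J^{-1}\|)\,\rho^2\|y\|_\phi^2 .$$
Taking $t$ large completes the proof. ∎

## C Score functionals

A small score gap makes $T$ nearly block diagonal. It also forces the block on $H_\psi$ to nearly dominate the other block, which is what singles out the leading subspace.

**Lemma 3.** *Suppose that $\mathcal G(\phi,\psi)\le\varepsilon<\infty$. Then $H=H_\psi$ has dimension $r$. Let $T_{ij}$ be the blocks of $T$ for the $\phi$-orthogonal decomposition $\mathcal F=H\oplus H^{\perp}$. In the inner product (1),*
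$$\|T_{12}\|\le\sqrt\varepsilon,\qquad\|T_{21}\|\le\sqrt\varepsilon,\qquad\|T_{22}\|^2\le\sigma_r(T_{11})^2+\varepsilon .$$

*Proof.* We work in the inner product (1) throughout. Since $\mathcal R(C)$ is finite, $\dim H=r$. By (9),
$$\|T_{11}\|_{\rm HS}^2\ge\mathcal S^\gamma_\phi(\psi,\psi)\ge\mathcal V(\phi)-\varepsilon,\qquad\|T_{11}\|_{\rm HS}^2+\|T_{12}\|_{\rm HS}^2\le\mathcal V(\phi).$$
This bounds $T_{12}$. The same argument for the adjoint bounds $T_{21}$.

Let $a_i,b_i\in H$ be the left and right singular vectors of $T_{11}$, and let $x,y\in H^\perp$ be unit vectors. Evaluate the score on the orthonormal families $(a_1,\dots,a_{r-1},x)$ and $(b_1,\dots,b_{r-1},y)$. Keeping only the diagonal of $C_\times$, we get
$$\|T_{11}\|_{\rm HS}^2-\sigma_r(T_{11})^2+\langle x,Ty\rangle_\phi^2\le\mathcal V(\phi)\le\|T_{11}\|_{\rm HS}^2+\varepsilon .$$
Taking the supremum over $x$ and $y$ gives the last bound. ∎

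**Remark 1.** The inner product (1) has the form $\langle\cdot,M\cdot\rangle$, where $M^{1/2}-I$ has finite rank. It therefore leaves $\sigma_\infty$ unchanged, and $\sigma_\infty\le\|T_{22}\|_\phi$. If $\mathcal G=0$, then $H$ is invariant, and the $r$ eigenvalues of $T_{11}$ have modulus at least $\sigma_r(T_{11})\ge\sigma_\infty$.

*Proof of Theorem 1.* **Part (i).** By (5) and Weyl's inequality, $\mathcal V(\phi)\ge\sum_{i\le r}|\lambda_i|^2$ for all $\phi$.

For the converse, take $\rho>|\lambda_r|$ such that no spectral point has modulus in $(|\lambda_r|,\rho]$. In Lem. 2 we then have $q<r$ and $|\lambda_{q+1}|=\dots=|\lambda_r|$. For $n\ge r$,
$$|\lambda_1\cdots\lambda_q|\rho^{n-q}\ge|\lambda_1\cdots\lambda_r|\,|\lambda_r|^{n-r},$$
so $n(\rho)\le N\le m$. After padding the features of Lem. 2 with zeros, we obtain $\phi\in\mathcal F^m$ with
$$\mathcal V(\phi)\le\sum_{i\le q}(|\lambda_i|+\delta)^2+(r-q)(\rho+\delta)^2 .$$
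Now let $\delta\downarrow0$ and $\rho\downarrow|\lambda_r|$.

**Part (iii).** We may assume that $\varepsilon:=\mathcal G(\phi,\psi)$ is finite. By (9), $\varepsilon\ge2\gamma\mathcal R(C)$, which gives the bound on $C-I$.

Put $\eta=\sqrt{\kappa_\phi\varepsilon}$. Since $\dim\mathcal F>r$, there is a spectral point inside the circle. Its distance to the circle is at most $\rho$, so $\rho\beta\ge1$. If $\beta\eta>1/2$, the claimed bound exceeds $1$ and follows from (F4). Assume therefore that $\beta\eta\le1/2$.

Use the blocks of Lem. 3, extended by zero to $\mathcal F$. By (2), $\|T_{21}\|\le\eta$ in the original norm. Let $T^{(t)}=T-tT_{21}$ for $t\in[0,1]$. A Neumann series shows that no $T^{(t)}$ has spectrum in the annulus
$$\big||z|-\rho\big|<\frac1{2\beta},\tag{10}$$
and that $\|(z-T^{(t)})^{-1}\|\le2\beta$ on $|z|=\rho$. Let $\Pi_t$ be the Riesz projector of $T^{(t)}$ for the outside of the circle. By (F3), it has rank $r$ for all $t$.

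The operator $T^{(1)}$ is block upper triangular, and its first block is finite-dimensional. Its spectrum is therefore the union of the spectra of $T_{11}$ and $T_{22}$. The projector $\Pi_1$ is also block upper triangular, with the corresponding Riesz projectors of $T_{11}$ and $T_{22}$ on the diagonal. Taking traces shows that their ranks add up to $r$.

Suppose that $T_{11}$ has an eigenvalue inside the circle. Then $T_{22}$ has spectrum outside it. By (10), in the inner product (1),
$$\sigma_r(T_{11})\le\rho-\frac1{2\beta},\qquad\|T_{22}\|\ge\rho+\frac1{2\beta}.$$
But Lem. 3 gives $\|T_{22}\|-\sigma_r(T_{11})\le\sqrt\varepsilon\le\eta\le1/(2\beta)$, a contradiction. So all eigenvalues of $T_{11}$ lie outside the circle, and $\Pi_1$ is the identity on $H_\psi$.

The range of $\Pi_0$ is $H_\star$. For $h\in H_\psi$, the resolvent identity gives, in the original norm,
$$\operatorname{dist}(h,H_\star)\le\|(\Pi_1-\Pi_0)h\|\le\rho\cdot\beta\cdot\eta\cdot2\beta\,\|h\| .$$
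The claim follows from (F4).

**Part (ii).** By (iii), every zero of $\mathcal G$ has $H_\psi=H_\star$ and $C=I$. It remains to construct a zero.

The inequality in (3) holds at $N$ and fails at $N+1$, so $\sigma_{N+1}<|\lambda_r|$. For $\rho<|\lambda_r|$ sufficiently close to $|\lambda_r|$, Lem. 2 therefore applies with $E_+=H_\star$, and
$$\sigma_{N+1}<\rho,\qquad\sigma_1\cdots\sigma_{N+1}<|\lambda_1\cdots\lambda_r|\,\rho^{N+1-r}.$$
By the first inequality, the second persists with $N+1$ replaced by any larger index. Thus $n(\rho)\le N$.

Take $\phi$ from Lem. 2 with $\delta<(|\lambda_r|-\rho)/2$. In this inner product, $T$ is the orthogonal direct sum of $T|_{H_\star}$ and $T|_{E_-}$, and $\sigma_r(T|_{H_\star})>\|T|_{E_-}\|$. If $\psi$ is a $\phi$-orthonormal basis of $H_\star$, then
$$\mathcal S^\gamma_\phi(\psi,\psi)=\|T|_{H_\star}\|_{\rm HS}^2=\mathcal V(\phi).\qquad∎$$

*Proof of Proposition 2.* Work in the inner product (1). Put $\eta=\sqrt\varepsilon$, $a=\sigma_r(T_{11})=\sigma_r(A)$ and $d=\|T_{22}\|$. By Lem. 3, the off-diagonal part of $T$ has norm at most $\eta$. Hence
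$$\min(a,d)\le\sigma_{r+1}(T_{11}\oplus T_{22})\le s+\eta<a .$$
It follows that $\tau:=a-d\ge g-\eta>3g/4$ and $\eta<\tau/3$.

Let $y=2\eta/\tau<2/3$. On operators $Y:H\to H^\perp$ with $\|Y\|\le y$, consider the map
$$Y\mapsto(T_{21}+T_{22}Y-YT_{12}Y)\,T_{11}^{-1}.$$
Its values have norm at most $(2\eta+dy)/a=y$. Its Lipschitz constant is at most $(d+2\eta y)/a<1$, since $2\eta y<\tau$. It therefore has a fixed point $Y$.

The fixed-point equation says that the graph of $Y$ is invariant. Thus $T$ is similar to a block upper triangular operator with diagonal blocks $T_{11}+T_{12}Y$ and $T_{22}-YT_{12}$. The eigenvalues of the first block have modulus at least $a-\eta y$. The second block has norm at most $d+\eta y<a-\eta y$. As $\sigma_\infty\le d$ by Remark 1, conditions (A) and (B) hold, and the graph of $Y$ is $H_\star$.

Let $A'$ be the matrix of $T_{11}+T_{12}Y$ in the orthonormal basis used for $A$. Then $\|A'-A\|\le2\varepsilon/\tau\le3\varepsilon/g$. For $h\in H$, inequality (2) gives $\operatorname{dist}(h,H_\star)\le\|Yh\|\le y\sqrt{\kappa_\phi}\,\|h\|$ in the original norm. Since $y\le3\sqrt\varepsilon/g$, (F4) completes the proof. ∎

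## D Optimality

### D.1 The number of auxiliary features

*Proof of Theorem 2.* Let $k=n-r$. On $\mathbb R^{k+1}$ with standard basis $(b_i)$, define the nilpotent shift
$$Wb_i=\tfrac12b_{i+1}\quad(i<k),\qquad Wb_k=2^kb_{k+1},\qquad Wb_{k+1}=0,$$
with $W=0$ if $k=0$. Let $T_0$ be the direct sum of $r$ copies of $\begin{pmatrix}1&1\\0&0\end{pmatrix}$, the shift $W$, and a zero operator. By (8), $cT_0$ is a transfer operator for small $c>0$. Scaling does not change $N$ and multiplies $\mathcal V$ by $c^2$, so we compute with $T_0$.

The nonzero eigenvalues of $T_0$ are $r$ ones, and $T_0$ is the identity on $H_\star$. Its nonzero singular values are $\sqrt2$ with multiplicity $r$ and, if $k\ge1$, the value $2^k$ once and $1/2$ with multiplicity $k-1$. There are $n$ of them, and their product exceeds $1$. Hence $N=n$.

The space $Y=(\ker T_0)^\perp$ has dimension $n$. Write $x\in Y$ as $y+z$, where $y$ lies in the $2\times2$ blocks and $z=\sum_{i\le k}z_ib_i$. For every $j\ge1$ we have $\|T_0^jy\|^2=2\|y\|^2$. If $k\geq1$, the last coordinate of $W^{k+1-i}z$ is $2^iz_i$, and
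$$\max_i4^iz_i^2\ge\frac{\|z\|^2}{\sum_{i\ge1}4^{-i}}=3\|z\|^2 .$$
So each $x\in Y$ satisfies $\|T_0^jx\|^2\ge2\|x\|^2$ for some $1\le j\le n$.

If $m<n$, choose a nonzero $x\in Y$ orthogonal to all components of $\phi$. For the corresponding $j$,
$$\|T_0^jx\|_\phi^2\ge\|T_0^jx\|^2\ge2\|x\|^2=2\|x\|_\phi^2 .$$
Hence $\sigma_1(T_0;\phi)^2\ge2^{1/n}$. Also, $\sigma_i(T_0;\phi)\ge1$ for $i\le r$, because $T_0$ is the identity on $H_\star$. This proves the bound on $\mathcal V$.

Finally, a zero of $\mathcal G$ for $T=cT_0$ would have $H_\psi=H_\star$ by Thm. 1(iii). It would then satisfy $\mathcal V(\phi)=\mathcal S^\gamma_\phi(\psi,\psi)\le rc^2$, contradicting that bound. ∎

### D.2 The limits of maximization

*Proof of Theorem 3. Step 1: the chain.* Split the basis in (8) to write $\mathcal F=\mathcal F_0\oplus\mathcal F_1$, where $e:=e_1\in\mathcal F_0$ and $\dim\mathcal F_1=4p$. Identify $\mathcal F_1$ with $\mathbb C^{2p}$, with real inner product $\operatorname{Re}\xi^*\zeta$.

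Define a skew-adjoint operator $D$ as follows. On $\mathcal F_1$, it is multiplication by $i\delta$, where $\delta>0$. On $\mathcal F_0$, with $e$ as first basis vector, it is tridiagonal with all entries next to the diagonal nonzero. Choose $\delta$ and these entries so that
$$\|D\|\le\tfrac1{16},\qquad\sum_{i,j}|D_{ij}|<\min\big(\tfrac\epsilon2,\tfrac14\big).$$
The vectors $e,De,D^2e,\dots$ are linearly independent. Put
$$T=\tfrac14\,e\otimes e+D .$$
This operator is compact, and (8) gives a transition density with the required properties.

For $t\in[0,1]$, the spectrum of $\frac14e\otimes e+tD$ lies within $1/16$ of $\{0,\frac14\}$. By (F3), $T$ has exactly one eigenvalue $\lambda$ of modulus above $1/16$, counted with multiplicity. It is real by conjugation symmetry, and $\lambda\ge3/16$. Moreover, $\sigma_1\le5/16$ and $\sigma_j\le1/16$ for $j\ge2$. Thus $\sigma_1\cdots\sigma_n\le5/16^n<\lambda^n$ for $n\ge2$, so $N=1$. This proves (i). The space $H_\star$ is spanned by
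$$v=(\lambda-D)^{-1}e\in\mathcal F_0 .$$

*Step 2: a subspace that excludes $v$.* Call a nonzero real polynomial *admissible* if all its roots lie on the imaginary axis. Let
$$\mathcal A=\{x\in\mathcal F_0:\ q(D)x=s(D)e\ \text{ for some admissible }q\text{ and some real polynomial }s\}.$$
Products of admissible polynomials are admissible. Hence $\mathcal A$ is a $D$-invariant linear space containing $e$, and for $x\in\mathcal F_0$ and admissible $q$,
$$q(D)x\in\mathcal A\ \Longrightarrow\ x\in\mathcal A .\tag{11}$$
Suppose that $q(D)v=s(D)e$. Applying $\lambda-D$ and using the independence of the vectors $D^je$ gives $q(z)=(\lambda-z)s(z)$. Such a $q$ is not admissible. Therefore $v\notin\mathcal A$.

*Step 3: reduction to a bilinear form.* We subtract the mean of $f$ and restore it at the end, so assume $f_1,\dots,f_p\in\mathcal F$. A unitary map of $\mathbb C^{2p}$, extended by the identity on $\mathcal F_0$, commutes with $T$ and preserves (6). We may therefore assume that the $\mathcal F_1$-components of the $f_j$ lie in $\mathbb C^p\oplus0$.

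Let $W$ be the span of their $\mathcal F_0$-components, and put $W_0=W\cap\mathcal A$. Choose a basis $x_1,\dots,x_k$ of a complement of $W_0$ in $W$, so that $k\le p$. If $k=0$, the span of the $f_j$ already misses $v$. Assume that $k\ge1$.

Define the real-bilinear, complex-valued form
$$b(x,y)=\langle x,y\rangle-\frac i\delta\langle x,Dy\rangle .$$
It satisfies $b(y,x)=\overline{b(x,y)}$. It vanishes between $\mathcal F_0$ and $\mathcal F_1$, and it equals $\xi^*\zeta$ on $\mathcal F_1$. A linear map that preserves $b$ and $\langle e,\cdot\rangle$ preserves both $\langle x,y\rangle$ and $\langle x,Ty\rangle$. It thus suffices to construct such a map on $W\oplus(\mathbb C^p\oplus0)$ whose range misses $v$.

*Step 4: a direction in which the form decreases.* The space $U=\mathbb Re+W_0+DW_0$ is finite-dimensional and contained in $\mathcal A$. Let $Z$ be its orthogonal complement in $\mathcal F_0$. For $h\in Z^k$, define the Hermitian matrix
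$$\Lambda(h)_{ac}=b(h_a,x_c)+b(x_a,h_c).$$
We claim that $\Lambda(h)\prec0$ for some $h$.

Otherwise, the real linear space $\Lambda(Z^k)$ misses the open convex cone of negative definite matrices. By separation, there is a nonzero Hermitian $Q\succeq0$ with $\operatorname{tr}(Q\Lambda(h))=0$ for all $h$. Write $Q=G+iS$, with $G$ real symmetric and $S$ real skew-symmetric. Expanding the trace gives
$$0=\operatorname{tr}(Q\Lambda(h))=2\sum_a\Big\langle h_a,\ \sum_c\big(G_{ac}-\delta^{-1}S_{ac}D\big)x_c\Big\rangle .$$
Therefore
$$\sum_c\big(G_{ac}-\delta^{-1}S_{ac}D\big)x_c\in U\subset\mathcal A\qquad\text{for every }a.\tag{12}$$

The matrix $G$ is positive semidefinite, and it is nonzero because $\operatorname{tr}G=\operatorname{tr}Q>0$. If $u$ is real and $Gu=0$, then $u^*Qu=0$, so $Qu=0$ and $Su=0$. After a real orthogonal change of the basis $(x_c)$, we may thus assume that $G=G_1\oplus0$ and $S=S_1\oplus0$ with $G_1\succ0$.

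The polynomial $q(z)=\det(G_1-zS_1/\delta)$ is admissible, because $q(0)>0$ and $G_1^{-1/2}S_1G_1^{-1/2}$ is skew-symmetric. Multiply (12) by the adjugate of $G_1-zS_1/\delta$, evaluated at $z=D$. This gives $q(D)x_1\in\mathcal A$. By (11), $x_1\in W\cap\mathcal A=W_0$, a contradiction. The claim follows.

*Step 5: the new features.* Fix $h$ with $\Lambda(h)\prec0$. For small $t>0$, the Hermitian matrix with entries
$$\Gamma_{ac}=b(x_a,x_c)-b(x_a+th_a,\,x_c+th_c)=-t\Lambda(h)_{ac}-t^2b(h_a,h_c)$$
is positive definite. Since $k\le p$, there are linearly independent $\xi_1,\dots,\xi_k\in0\oplus\mathbb C^p$ with $\xi_a^*\xi_c=\Gamma_{ac}$. Define a real-linear map $\Theta$ as the identity on $W_0$ and on $\mathbb C^p\oplus0$, and by
$$\Theta x_a=x_a+th_a+\xi_a .$$

The map preserves $b(x_a,x_c)$ by the choice of the $\xi_a$. It preserves $b(w,x_a)$ for $w\in W_0$, because $h_a$ is orthogonal to $w$ and $Dw$. It preserves $b(\zeta,x_a)$ for $\zeta\in\mathbb C^p\oplus0$, because $\zeta^*\xi_a=0$. It preserves $\langle e,\cdot\rangle$, because $h_a$ and $\xi_a$ are orthogonal to $e$. Hence the features $\tilde f_j=\Theta f_j$ have the same moments (6) as $f$.

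Suppose that $\Theta x=v$. The $\mathcal F_1$-component of $\Theta x$ then vanishes. Since the $\xi_a$ are independent, this forces $x\in W_0$. So $v=x\in\mathcal A$, contradicting Step 2. Thus $v\notin\operatorname{span}(\tilde f_j)$. Since $v$ has mean zero, restoring the means and adjoining the constant function does not change this conclusion. ∎
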